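\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\OO}{\mathcal O}
\newcommand{\mm}{\mathfrak m}
\newcommand{\bfz}{\mathbf 0}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Nm}{Nm}

\title{On the optimal degree of derivative tests\\ for critical points of finite Milnor number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hessian test reads the type of a nondegenerate critical point (local minimizer, local maximizer or saddle point) from the signs of finitely many polynomials in the Taylor coefficients. We determine the degree that such polynomials must have at degenerate critical points. For a fixed number $n\ge2$ of variables and critical points of complex Milnor number at most $\mu$, the least possible degree is $\mu^{1+1/2+\cdots+1/(n-1)}$, up to factors depending only on $n$. Quantifier elimination gives $\mu^{O(n)}$. The same quantity is the sharp order of the number of jumps of the Milnor number in one-parameter families that have generic Milnor number at most $\mu$ and a fixed, sufficiently large degree in the parameter. We do not estimate the number of polynomials in a test.
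\end{abstract}

\section{Introduction}

Let $f\in\RR[X]=\RR[X_1,\ldots,X_n]$ satisfy $f(\bfz)=0$ and $\nabla f(\bfz)=\bfz$. The \emph{type} of $\bfz$ records whether it is a local minimizer, a local maximizer or a saddle point. If the Hessian matrix is invertible, the type is given by the signs of the coefficients of its characteristic polynomial. These have degree at most $n$ in the second derivatives. If $n=1$, the signs of the derivatives themselves suffice, however degenerate the point is. We ask what happens when the point is degenerate and $n\ge2$.

Tests under special assumptions on the Taylor expansion were given by Cushing \cite{Cushing}, Bolis \cite{Bolis} and, recently, Gortler, Holmes-Cerfon and Theran \cite{GHT}. Guo and Ph\d{a}m \cite{GP} pointed out the lack of a simple general method based on higher derivatives. They treated isolated real critical points in another way, through the curve of tangency and a faithful radius; see also \cite{Pham20}. Conditions under which a Taylor polynomial decides local minimality are studied in \cite{BN,Pham26}. The problem is algebraically solvable in the sense of Arnold \cite{Arnold}, but these results do not say how complicated a general derivative test has to be.

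We measure degeneracy by the Milnor number
\[
\mu(f)=\dim_\CC \CC[[X]]/\langle \partial f/\partial X_1,\ldots,\partial f/\partial X_n\rangle .
\]
It is finite exactly when $\bfz$ is an isolated \emph{complex} critical point, which is a stronger hypothesis than that of \cite{GP}. A \emph{derivative test} is a finite set of real polynomials in the Taylor coefficients whose signs determine the type whenever $\mu(f)\le\mu$. Let $d(n,\mu)$ be the least degree of such a test. Finite determinacy and quantifier elimination \cite[Chapter 14]{BPR} give $d(n,\mu)\le\mu^{O(n)}$ for $\mu\ge2$. The multiplicity operators of Binyamini and Novikov \cite{BinNov}, which are equations for the condition $\mu(f)>\mu$, have degree $\binom{n+\mu}{n}-\mu$.

Our main result (Theorems \ref{th::upper} and \ref{th::lower}) is that for $n\ge2$ and $\mu\ge1$,
\begin{equation}\label{eq::main}
c_n\,\mu^{\omega}\ \le\ d(n,\mu)\ \le\ C_n\,\mu^{\omega},
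\qquad\text{where}\quad
\omega=1+\frac12+\cdots+\frac1{n-1},
\end{equation}
with positive constants depending only on $n$. Thus the optimal degree has order $\mu$ in two variables, $\mu^{3/2}$ in three and $\mu^{11/6}$ in four. The exponent is unbounded, but grows only like $\log n$. The test that we construct also recognizes whether $\mu(f)\le\mu$, and in that case it determines $\mu(f)$. It is an existence result, and we make no claim about the number of its polynomials or the cost of finding them.

The upper bound meets two difficulties.
\begin{enumerate}
\item[(1)] On a family with constant numerical invariants, the type can be read from rational functions of the coefficients, but their poles must be controlled. We construct a common denominator, which we call a local resultant (Propositions \ref{prop::res} and \ref{prop::trace}). It is built by cutting with one equation at a time. An ideal of colength $\mu$ contains a polynomial of degree $O(\mu^{1/q})$ in any $q$ of the variables, and the successive cuts multiply these degrees. This is the source of the harmonic sum.
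\item[(2)] After the poles are cleared, we have functions on the normalization of a subvariety of the space of Taylor polynomials. They need not be restrictions of polynomials. We pass to a larger subvariety from which they extend with a controlled loss of degree (Proposition \ref{prop::ext}). For this we adapt the method of cutting down log canonical centres, due to Angehrn and Siu \cite{AS} and Kawamata \cite{Kawamata}.
\end{enumerate}
The reduction to polar curves is classical, and we rely on Teissier's theory of them \cite{T73}. Counting real branches by signatures is also a known idea; see, for instance, \cite{MvS}.

The local resultant has a second consequence. Suppose that a family has degree at most $d$ in one parameter and generic Milnor number at most $\mu$. Then the Milnor number jumps at no more than $C_nd\mu^\omega$ values of the parameter (Theorem \ref{th::jumps}). This order is attained for every $d\ge2(n-1)!$ (Theorem \ref{th::lower}).

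Section \ref{sec::pre} fixes notation and recalls known results. Local resultants are studied in Section \ref{sec::res}, and the extension result is proved in Section \ref{sec::ext}. The test is constructed in Section \ref{sec::test} and shown to be optimal in Section \ref{sec::lower}. Section \ref{sec::con} concludes.

\section{Notation and preliminaries}\label{sec::pre}

Throughout, $n\ge2$ and $\mm=\langle X_1,\ldots,X_n\rangle$. The letter $C$ denotes positive constants depending only on $n$. All functions $f$ lie in $\mm^2$.

\begin{define}
A \emph{derivative test for $(n,\mu)$} is a finite set of real polynomials in the coefficients of $f\in\RR[X]$ with the following property. If $f$ and $g$ have Milnor number at most $\mu$, and each polynomial of the set has the same sign ($+$, $-$ or $0$) at $f$ and at $g$, then $\bfz$ has the same type for $f$ and $g$. The \emph{degree} of the test is the largest degree of its members.
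\end{define}

Let $\mathsf J$ be the space of complex polynomials whose monomials have degrees between $2$ and $\mu+1$. The connected algebraic group $\mathcal G$ of $(\mu+1)$-jets of local changes of coordinates acts \emph{linearly} on $\mathsf J$. Its real points are Zariski dense in it.

\begin{theorem}[see \cite{AGV}]\label{th::det}
If $f$ or its Taylor polynomial of degree $\mu+1$ has Milnor number at most $\mu$, then the two differ by a local change of coordinates, which is real when $f$ is real. If $f\in\mathsf J$ and $\mu(f)\le\mu$, the $\mathcal G$-orbit of $f$ has codimension $\mu(f)-1$ in $\mathsf J$.
\end{theorem}

Write $f_j=f(X_1,\ldots,X_j,0,\ldots,0)$.

\begin{theorem}[Teissier \cite{T73,T77}]\label{th::teissier}
Suppose that $\mu(f)<\infty$. After a general linear change of coordinates, $\mu(f_j)$ is the least multiplicity at $\bfz$ of a system formed by $j$ elements of the local Jacobian ideal of $f$ and $n-j$ linear forms. Moreover, $\mu(f_j)\le\mu(f)^{j/n}$.
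\end{theorem}

This holds over any field of characteristic zero. Since $GL_n(\QQ)$ is Zariski dense, the change of coordinates can be taken rational.

All discrete valuation rings below contain $\QQ$, and we pass to their completions without comment. The valuation $v$ is extended to an algebraic closure of the fraction field. For a vector $x$ we put $v(x)=\min_i v(x_i)$. We often use the following property of Gauss valuations. Suppose that $v(u_i)\ge0$ and that the residues of $u_1,\ldots,u_r$ are algebraically independent over the residue field of a subfield $K_0$. Then $v(\sum a_\alpha u^\alpha)=\min v(a_\alpha)$ for all $a_\alpha$ algebraic over $K_0$.

\section{Local resultants}\label{sec::res}

\subsection{Definition and integrality}

Let $K$ be a field of characteristic zero. Let $I\subset K[X]$ be an $\mm$-primary ideal with $\dim_K K[X]/I\le\mu$, so that $\mm^\mu\subset I$. A \emph{flag} is a tuple $\ell$ of linear forms
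\[
\ell_k=X_k+\sum_{i<k}u_{ki}X_i,\qquad k=1,\ldots,n.
\]
The \emph{standard flag} has $\ell_k=X_k$. For $G=(G_1,\ldots,G_n)$ with $G_i\in I$, put
\[
\Lambda_j=\{\ell_{j+1}=\cdots=\ell_n=0\},\qquad Z_j=\Lambda_j\cap\{G_1=\cdots=G_j=0\}.
\]
Let $e_j=e_j(G,\ell)$ be the multiplicity of $Z_j$ at $\bfz$; thus $e_0=1$. Let $\varepsilon_j$ be the least value of $e_j$ over all pairs $(G,\ell)$. We call a pair \emph{$j$-regular} if $e_i=\varepsilon_i$ for all $i\le j$.

If $e_{j-1}<\infty$, the complete intersection
\[
A_j=K[[X]]/\langle G_1,\ldots,G_{j-1},\ell_{j+1},\ldots,\ell_n\rangle
\]
is free of rank $e_{j-1}$ over $K[[t]]$, where $t=\ell_j$. Denote its trace and norm by $\Tr$ and $\Nm$. If also $e_j<\infty$, then
\[
\Nm(G_j)=\tau_j\,t^{e_j}+\text{higher order terms},\qquad \tau_j\ne0.
\]
For $1\le q\le n$, put $N_q=q\lceil(\mu+1)^{1/q}\rceil+1$. There are more than $\mu+1$ monomials of degree less than $N_q$ in $q$ variables. Therefore:
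\begin{equation}\label{eq::count}
\begin{gathered}
\text{for any $q$ variables and any $x^*\in K^n$, the ideal $I$ contains a nonzero}\\
\text{polynomial in these variables, of degree at most $N_q-1$, vanishing at $x^*$.}
\end{gathered}
\end{equation}

\begin{define}
The \emph{local resultants} of a $j$-regular pair are
\[
\Delta_0=1,\qquad \Delta_i=\Delta_{i-1}^{\,N_{n-i+1}}\,\tau_i\quad(1\le i\le j).
\]
\end{define}

Fix an integer $T$ larger than $\mu$, all $N_q$, all $\varepsilon_{j-1}(\varepsilon_j+1)$ and the degrees of the polynomials under consideration. Let $\mathcal P$ be the affine space of pairs $(G,\ell)$ with $\deg G_i\le T$. The condition $e_j=\varepsilon_j$ is open on $\mathcal P$. On the $j$-regular locus, the algebras $A_j/\langle t^{\varepsilon_j+1}\rangle$ have constant dimension and form a vector bundle. So $\tau_j$ is a regular function without zeros there.

An ideal of colength $k$ in $K[[X]]$ is unchanged when its generators are modified by elements of $\mm^{k+1}$. Hence the terms of degree $T$ of $G$ affect neither $\tau_j$ nor the condition $e_j=\varepsilon_j$. On the other hand, general terms of degree $T$ make every $Z_j$ finite.

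When $(G,\ell)$ has coefficients in a discrete valuation ring, let $Z_j^+$ be the set of points $x\ne\bfz$ of $Z_j$ with $v(x)>0$, counted with multiplicities. Suppose that the reduction of the pair modulo the maximal ideal has finite $e_j$. By conservation of multiplicity, that number is $e_j(G,\ell)+\#Z_j^+$. The next lemma is a form of Jensen's formula.

\begin{lemma}\label{lem::jensen}
Let $(G,\ell)$ have coefficients in a discrete valuation ring $R$. Suppose that its reduction has finite $e_{j-1}$ and $e_j$, and that $\ell_j$ has no zero on $Z_j^+$. Then
\[
v(\tau_j)=\sum_{x\in Z_j^+}v(\ell_j(x))-\sum_{x\in Z_{j-1}^+}v(G_j(x)).
\]
\end{lemma}

\begin{proof}
The ring $B=R[[X]]/\langle G_1,\ldots,G_{j-1},\ell_{j+1},\ldots,\ell_n\rangle$ is finite and free over $R[[t]]$. The norm of $G_j$ from $B$ has nonzero reduction. By Weierstrass preparation, it equals a unit times $t^{e_j}\prod_{x\in Z_j^+}(t-\ell_j(x))$. After extension of scalars to power series over the fraction field of $R$, the ring $B$ splits into local factors at $\bfz$ and at the points of $Z_{j-1}^+$. So the coefficient of $t^{e_j}$ in the same norm is $\tau_j\prod_{x\in Z_{j-1}^+}G_j(x)$.
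\end{proof}

\begin{prop}\label{prop::res}
Let $K$ be the fraction field of a discrete valuation ring $R$, and let $1\le j\le n$.
\begin{enumerate}
\item[\upshape(i)] The quotient $\Delta_j/\Delta_{j-1}$ is a polynomial on $\mathcal P$. It has coefficients in $R$ when written in the $u_{ki}$ and the coordinates of the $G_i$ in a basis of $I\cap R[X]_{\le T}$. The same therefore holds for $\Delta_j$.
\item[\upshape(ii)] If $(G,\ell)$ is $j$-regular with coefficients in $R$, then $v(x^*)\le v(\Delta_j)$ for every $x^*\in Z_j^+$.
\item[\upshape(iii)] If $(G,\ell)$ is as in {\upshape(ii)} and $v(\Delta_j)=0$, then its reduction has $e_i=\varepsilon_i$ for all $i\le j$.
\item[\upshape(iv)] Every point of $\mathcal P$ at which $\Delta_j\ne0$ is $j$-regular.
\end{enumerate}
\end{prop}

\begin{proof}
We shall consider two kinds of generic pairs over valued extensions of $K$. For each of them we show that the reduction has finite $e_1,\ldots,e_j$, and that every $x\in Z_i^+$ satisfies
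\begin{equation}\label{eq::generic}
v(\ell_i(x))=v(x)\quad(i\le j),\qquad
v(G_{i+1}(x))\le(N_{n-i}-1)\,v(x)\quad(i<j).
\end{equation}
Put $V_i=\sum_{x\in Z_i^+}v(x)$, so that $V_0=0$. Then Lemma \ref{lem::jensen} gives $v(\tau_i)\ge V_i-(N_{n-i+1}-1)V_{i-1}$. By induction,
\begin{equation}\label{eq::induct}
v(\Delta_i)\ge v(\Delta_i/\Delta_{i-1})\ge V_i\ge0\qquad(1\le i\le j).
\end{equation}

\emph{Step 1: divisors of $\mathcal P$.} Let $(G,\ell)$ be the generic point of $\mathcal P$. In this step, $v$ is the order along a prime divisor $\Sigma\subset\mathcal P$, so it is trivial on $K$. If $e_i>\varepsilon_i$ on $\Sigma$, then $\Sigma$ is a component of $\{e_i>\varepsilon_i\}$. Its equation then involves only $\ell_{i+1},\ldots,\ell_n$ and the terms of degree less than $T$ of $G_1,\ldots,G_i$. In particular, $e_i$ is always finite at the generic point of $\Sigma$.

Let $x\in Z_i^+$. Then $e_i>\varepsilon_i$ on $\Sigma$. So the coefficients of $\ell_i$ and $G_{i+1}$ are residually independent over the field generated by the equations of $Z_i$, and $x$ is algebraic over that field. Since $x\in\Lambda_i$, we have $v(x)=\min_{k\le i}v(x_k)$. Hence $v(\ell_i(x))=v(x)$. For $i<n$ we also get $v(G_{i+1}(x))\le v(F(x))$ for all $F\in I$ of degree at most $T$.

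Put $q=n-i$, and let $\bar x\in\PP^{n-1}$ be the reduction of the direction of $x$. It lies in the reduction of $\Lambda_i$. That reduction is the generic point of a subvariety of codimension at most one in the Grassmannian. The $i$-planes through a given direction have codimension $q$, so $\bar x$ has transcendence degree at least $q-1$ over $K$. We can therefore choose $q$ coordinates in which no nonzero form over $K$ vanishes at $\bar x$. Take $F$ in these variables as in \eqref{eq::count}. Its lowest homogeneous part gives $v(F(x))\le(N_q-1)v(x)$.

This proves \eqref{eq::generic}. By \eqref{eq::induct}, $\Delta_j/\Delta_{j-1}$ has no polar divisor, so it is a polynomial.

\emph{Step 2: Gauss valuations.} Now $v$ is the valuation of $R$. Let a pair and a point $x^*$ be given as in (ii). After a finite extension, we may assume that $x^*\in K^n$. Put
\[
U=\{F\in I\cap R[X]_{\le T}\mid F(x^*)=0\}.
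\]
Let $G_1,\ldots,G_j$ be combinations of a basis of $U$ with indeterminate coefficients. Let $\ell$ be the generic flag subject to $\ell_k(x^*)=0$ for $k>j$. These flags form an affine space over $R$, because $v(x^*)=\min_{k\le j}v(x_k^*)$. Extend $v$ by the Gauss valuation in all the indeterminates.

This pair specializes to the given one, so it is $j$-regular. The module $U$ contains $X^\alpha(X_k-x_k^*)$ whenever $|\alpha|=T-1$. Its reduction therefore contains all forms of degree $T$, and the reduced pair has finite $e_1,\ldots,e_j$. As in Step 1, a point $x\in Z_i^+$ satisfies $v(\ell_i(x))=v(x)$ for $i\le j$, and $v(G_{i+1}(x))\le v(F(x))$ for $i<j$ and $F\in U$.

The reduction of $\Lambda_j$ is a generic $j$-plane through a fixed direction. A generic hyperplane in such a plane is a generic $(j-1)$-plane. So for $i<j$ the reduction of $\Lambda_i$ is generic in its Grassmannian. It follows that $\bar x$ has transcendence degree at least $q=n-i$ over the residue field of $R$.

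Choose $\varpi$ algebraic over $K$ with $v(\varpi)=v(x)$. Some $q$ coordinates of $x/\varpi$ have algebraically independent residues. By \eqref{eq::count}, there is $F=\sum F_\alpha X^\alpha\in U$ in these variables, of degree at most $N_q-1$. We scale it so that one coefficient is a unit. Then
\[
v(F(x))=\min_\alpha\big(v(F_\alpha)+|\alpha|v(x)\big)\le(N_q-1)v(x).
\]
So \eqref{eq::generic} and \eqref{eq::induct} hold. As $x^*\in Z_j^+$, the restriction of $\Delta_j$ to our affine space has Gauss valuation at least $v(x^*)$. Evaluating at the given pair proves (ii). The same argument without the conditions at $x^*$ completes the proof of (i).

\emph{Step 3.} Suppose that (iii) fails for some $i\le j$. Add general terms of degree $T$ with rational coefficients to $G$. This leaves $\Delta_j$ unchanged, and the reduction now has $\varepsilon_i<e_i<\infty$. Hence $Z_i^+\ne\emptyset$. By (i) and (ii), $v(\Delta_j)\ge v(\Delta_i)>0$, a contradiction.

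For (iv), join the point to a $j$-regular point by a line with parameter $s$. Then apply (iii) over $K[[s]]$.
\end{proof}

\subsection{Denominators of traces}

\begin{prop}\label{prop::trace}
Let $G$ have coefficients in $R$ and be $(n-1)$-regular for the standard flag. Put $w=v(\Delta_{n-1})$. For $h\in R[X]$ and $1\le j\le n$, write the trace of $h$ on $A_j$ as $\sum_k c_kt^k$. Then $v(c_k)\ge-2kw$. If $w=0$, this series reduces to the corresponding trace for the reductions of $G$ and $h$.
\end{prop}

\begin{proof}
The case $j=1$ is clear. For $j\ge2$, let $\Gamma=\Lambda_j\cap\{G_1=\cdots=G_{j-1}=0\}$, with coordinates $y=(X_1,\ldots,X_{j-1})$ and $t=X_j$. We claim that $\Gamma$ has no point with
\begin{equation}\label{eq::cone}
y\ne\bfz,\qquad v(y)>w,\qquad v(t)>v(y)+w.
\end{equation}
Given such a point, choose $i$ with $v(y_i)=v(y)$ and replace $\ell_j$ by $X_j-(t/y_i)X_i$. Since $v(t/y_i)>w\ge v(\Delta_{j-1})$, Proposition \ref{prop::res}(i) shows that $v(\Delta_{j-1})$ does not change. The new pair is $(j-1)$-regular by (iv), and the point belongs to its set $Z_{j-1}^+$. This contradicts (ii).

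Enlarge $R$ so that it contains some $\varpi\ne0$ with $v(\varpi)>w$. Put $y=\varpi y'$ and $t=\varpi^2t'$, and take the schematic closure of $\Gamma$ in $\operatorname{Spec}R[y',t']$. By flatness, every closed point of its special fibre is the reduction of a point of $\Gamma$. By \eqref{eq::cone}, the special fibre lies in $\{y'=\bfz\}$. Hence the completed local ring $B$ of the closure at the origin is finite over $R[[t']]$.

Again by \eqref{eq::cone}, the origin is the only point of $\Gamma$ with $t=0$ and $v(y')\ge0$. Thus $B\otimes_{R[[t']]}K[[t']]=A_j$. So the trace of $h$ lies in the fraction field of $R[[t']]$ and is integral over this ring. It therefore belongs to $R[[t']]$, which means that $v(c_k)\ge-2kv(\varpi)$. Now let $v(\varpi)$ decrease to $w$.

If $w=0$, Proposition \ref{prop::res}(iii) shows that $R[[y,t]]/\langle G_1,\ldots,G_{j-1}\rangle$, with the $G_i$ restricted to $\Lambda_j$, is free of rank $\varepsilon_{j-1}$ over $R[[t]]$. Both traces in the last assertion are obtained from its trace by base change.
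\end{proof}

\subsection{Jumps of the Milnor number}

Let $f\in K[X]$ have Milnor number at most $\mu$. Take $G=\nabla f$, and let $I$ be the $\mm$-primary component of the Jacobian ideal. For the standard flag we have $e_j=\mu(f_j)$. By Theorem \ref{th::teissier}, a rational linear change of coordinates makes the pair $n$-regular. We then write $\Delta_j(f)$ for its local resultants.

Multiplying $f$ by a scalar $a$ multiplies $\tau_i$ by $a^{\varepsilon_{i-1}}$. Also, $\varepsilon_{i-1}\le\mu^{(i-1)/n}\le N_{n-1}\cdots N_{n-i+1}$. Hence $\Delta_j(f)$ is homogeneous in $f$ of degree
\[
\sum_{i=1}^{j}\varepsilon_{i-1}N_{n-i}\cdots N_{n-j+1}\le j\,N_{n-1}\cdots N_{n-j+1},
\]
where empty products equal $1$. In particular,
\begin{equation}\label{eq::deg}
\deg\Delta_{n-1}\le C\mu^{\omega-1},\qquad \deg\Delta_n\le C\mu^{\omega}.
\end{equation}

\begin{theorem}\label{th::jumps}
Let $f_z\in\mm^2$ be a family of complex polynomials whose coefficients are polynomials of degree at most $d$ in $z\in\CC^k$. Suppose that the generic Milnor number is at most $\mu$. Then $\mu(f_z)$ equals its generic value outside the zero set of a nonzero polynomial of degree at most $Cd\mu^\omega$.
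\end{theorem}

\begin{proof}
Take $K=\CC(z)$ and choose coordinates as above. Proposition \ref{prop::res}(i) shows that $\Delta_n(f_z)$ has no polar divisor in $\CC^k$. Together with homogeneity, it shows that the pole at infinity has order at most $d\deg\Delta_n$. At a point where $\Delta_n(f_z)\ne0$, apply Proposition \ref{prop::res}(iii) to the order of vanishing at that point.
\end{proof}

\section{Extension of sections from subvarieties}\label{sec::ext}

Let $V\subset\PP^M$ be an irreducible complex subvariety with generic point $\eta$. For an effective $\QQ$-divisor $D$ on $\PP^M$ and a log resolution $\pi:Y\to\PP^M$, write $K_Y+B=\pi^*(K_{\PP^M}+D)$. The divisor $D$ is \emph{log canonical at $\eta$} if all components of $B$ whose images contain $\eta$ have coefficient at most $1$. The images of those with coefficient $1$, over all resolutions, are its \emph{centres through $\eta$}. We call $(D,S)$ \emph{adapted} if $D$ is log canonical at $\eta$, there is exactly one such divisor $E$ with coefficient $1$, and $\pi(E)=S$. We use the following known facts.

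\begin{enumerate}
\item[(A)] Suppose that $D$ is log canonical at $\eta$ and has a centre through $\eta$. Then it has a smallest such centre $S$. For each $\epsilon>0$, there is an adapted pair $(D',S)$ with $\deg D'\le\deg D+\epsilon$. See \cite[Section 1]{Kawamata} and \cite[Section 8.7]{Kollar07}.
\item[(B)] Let $E$ be a component of $B$ with coefficient $1$. Put
\[
\mathcal J=\pi_*\OO_Y(-\lfloor B\rfloor),\quad
\mathcal J'=\pi_*\OO_Y(-\lfloor B-E\rfloor),\quad
\mathcal F=\pi_*\OO_E(-\lfloor B-E\rfloor).
\]
Then $\mathcal J\subset\mathcal J'$ are ideal sheaves, and $\mathcal J'/\mathcal J=\mathcal F$ by local vanishing. If $k+M+1>\deg D$, then $\mathcal J(k)$ and $\mathcal F(k)$ have no higher cohomology, by the vanishing theorems of Nadel and Koll\'ar. By Mumford's regularity theorem, both are globally generated when $k\ge\deg D$. See \cite[Sections 1.8 and 9.4]{Laz} and \cite[Chapter 10]{Kollar95}.
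\end{enumerate}

By a \emph{section of degree $k$ on $S$} we mean a global section of $\OO(k)$ on the normalization of $S$.

\begin{prop}\label{prop::ext}
Let $V$ have codimension $c$, let $\delta\ge1$ be an integer, and put $d=c(\delta+1)$. There are an irreducible subvariety $S\supset V$ and a form $P$ of degree at most $d$, with $P(\eta)\ne0$, such that:
\begin{enumerate}
\item[\upshape(i)] on $\{P\ne0\}$, the variety $S$ is normal and is the zero set of forms of degree at most $d$;
\item[\upshape(ii)] for every section $s$ of any degree $k\ge0$ on $S$, the product $Ps$ is the restriction of a form of degree $k+\deg P$;
\item[\upshape(iii)] no nonzero section of degree at most $\delta$ on $S$ vanishes at $\eta$.
\end{enumerate}
\end{prop}

\begin{proof}
First let $(D,S)$ be adapted with $\deg D\le d$. Near $\eta$, the ideal $\mathcal J'$ is trivial. By (B), we can choose a section of $\mathcal F(d)$ that is nonzero at $\eta$ and lift it to a form $P\in H^0(\mathcal J'(d))$.

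The sheaf $\mathcal F$ is torsion free on $S$. It is a module over the normalization of $\OO_S$, since $E$ is smooth and dominates $S$. On $\{P\ne0\}$ it equals $\OO_{\PP^M}/\mathcal J$. So on this set $\mathcal J$ is the ideal of $S$, we have $\mathcal F=\OO_S$, and $S$ is normal. Global generation of $\mathcal J(d)$ now gives (i). For (ii), the product $Ps$ is a section of $\mathcal F(d+k)$, and it lifts because $H^1(\mathcal J(d+k))=0$.

To obtain (iii), start with $D=0$ and $S=\PP^M$, for which (i) and (ii) hold with $P=1$. Suppose that a nonzero section $s$ of degree at most $\delta$ on the current $S$ vanishes at $\eta$. We construct an adapted pair whose centre is strictly smaller and whose degree is at most $\deg D+\delta+1$.

Since $S$ is normal at $\eta$, there is a form $a$ in the conductor of $S$ with $a(\eta)\ne0$. For large $r$, the section $as^r$ extends to a form $F$. The divisor $D'=\frac1r\operatorname{div}F$ has degree at most $\delta+\frac12$ and does not contain $S$. Near $\eta$, it restricts to $\operatorname{div}s$. Let $\lambda$ be the largest number for which $D+\lambda D'$ is log canonical at $\eta$.

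We claim that $\lambda\le1$. This is clear if $S=\PP^M$. Otherwise, suppose that $\lambda>1$. Then $(D+D',S)$ is adapted with the same divisor $E$. On a common log resolution, $\pi^*D'|_E$ is the integral divisor of $s$ over a neighborhood of $\eta$. Rounding commutes with restriction to $E$, by normal crossings. So the sheaf $\mathcal F$ of $D+D'$ is $s\OO_S$ near $\eta$, as a subsheaf of the function field of $E$. But for an adapted pair it is $\OO_S$ near $\eta$. This contradicts $s(\eta)=0$.

The divisor $D+\lambda D'$ has a centre through $\eta$ contained in $D'$. If $S\ne\PP^M$, then $S$ is also a centre. So its smallest centre is properly contained in $S$, and (A) gives the required adapted pair. All centres considered contain $V$, so the process stops after at most $c$ steps.
\end{proof}

\section{Tests for types of degenerate critical points}\label{sec::test}

\subsection{Trace forms of polar curves}

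In this section $G=\nabla f$ and the flag is standard. Then $e_j=\mu(f_j)$, and $A_j$ is the local ring of the \emph{polar curve} $\{\nabla_yf_j=\bfz\}$, where $y=(X_1,\ldots,X_{j-1})$ and $t=X_j$. Given monomials $b_1,\ldots,b_{e_{j-1}}$ in $y$, define symmetric matrices of power series in $t$ by
\[
H_j=\big(\Tr(b_kb_l)\big),\qquad H_j'=\big(\Tr(f\,b_kb_l)\big).
\]
Put $L=2n\mu$. Take the characteristic polynomials of $H_1,H_1',\ldots,H_n,H_n'$ and expand their coefficients in $t$. We call the coefficients of $t^0,\ldots,t^L$ the \emph{test coefficients} of $f$.

Along a Puiseux branch $y(t)$ of the polar curve, the derivative of $f_j$ is $\partial_tf_j$. Summing orders over the branches gives
\begin{equation}\label{eq::norm}
\ord\Nm(f_j)=e_j+e_{j-1}.
\end{equation}
Note also that $\det H_j'=\Nm(f_j)\det H_j$.

\begin{lemma}\label{lem::read}
Let $f$ be real with $e_1,\ldots,e_{n-1}$ finite. Suppose that every $\det H_j'$ has order at most $L$. Then $\mu(f)$ is finite. Both $\mu(f)$ and the type of $\bfz$ are determined by $e_1,\ldots,e_{n-1}$ and the signs of the test coefficients.
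\end{lemma}

\begin{proof}
By \eqref{eq::norm}, $\mu(f)=\ord\det H_n'-\ord\det H_n-e_{n-1}$. The hypothesis also shows that the chosen monomials form a basis of $A_j[1/t]$, and that $f_j$ vanishes identically on no branch. For small real $t\ne0$, Hermite's theorem \cite[Chapter 4]{BPR} applies. The signature of $H_j$ is the number of real points of the local polar curve over $t$, and the signature of $H_j'$ is the sum of the signs of $f$ at these points.

We claim that $\bfz$ is a local minimizer if and only if the two signatures agree for every $j$ and both signs of $t$. Necessity is clear. For sufficiency, suppose by induction that $f_{j-1}$ has a strict local minimum at $\bfz$; for $j=1$ nothing is assumed. On a small fixed ball, and for small $t$, the function $f_j(\cdot,t)$ attains its minimum at an interior point. This point tends to $\bfz$ with $t$, so it lies on the local polar curve. The minimum is therefore positive for $t\ne0$, and $f_j$ has a strict local minimum. In the same way, $\bfz$ is a local maximizer if and only if the signatures are always opposite.

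It remains to recover the signatures. The characteristic polynomials have only real roots, so Descartes' rule counts their positive and negative roots exactly. A coefficient of order at most $L$ has a known sign on each side of $t=0$. A coefficient of larger order lies strictly above the Newton polygon, because the polynomial is monic and its constant term has order at most $L$. Each edge polynomial has only real nonzero roots, so any missing coefficient lies between two nonzero coefficients of opposite signs. Hence the coefficients of order larger than $L$ do not affect the number of sign changes.
\end{proof}

\begin{example}
Consider $f=X_1^2+(1-X_1)X_2^4$, the running example of \cite{GP}. Here $e_1=1$, and the polar curve for $j=2$ is $X_1=t^4/2$. So $H_1=H_2=(1)$, $H_1'=(t^2)$ and $H_2'=(t^4-t^8/4)$. The origin is a local minimizer with Milnor number $4-1=3$.
\end{example}

\begin{lemma}\label{lem::order}
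Let $V\subset\PP(\mathsf J)$ be irreducible and $\mathcal G$-invariant, with generic Milnor number at most $\mu$. The monomials can be chosen so that $\ord\det H_j'\le L$ for all $j$ and generic $f\in V$.
\end{lemma}

\begin{proof}
Let $f$ be the generic point of the affine cone over $V$, defined over its function field $K$. By invariance, $f$ is in general coordinates, so $e_j\le\mu$ by Theorem \ref{th::teissier}. Choose the monomials to be a basis of $A_j$ over $K[[t]]$. Then $\det H_j$ is a unit times $\Nm(\det\nabla_y^2f_j)$, by the discriminant formula for complete intersections \cite{SS}.

For $i<j$, invariance under $GL_n$ gives a derivation $\theta_i$ of $K$ with $\theta_if=X_i\,\partial f/\partial X_j$. Extend it to the algebraic closure, and then coefficientwise to Puiseux series. Let $y(t)$ be a branch of the polar curve. Apply $\theta_i$ and $d/dt$ to the identity $\nabla_yf_j(y(t),t)=\bfz$ and combine the results:
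\[
\nabla_y^2f_j\cdot\big(y_i\,y'-\theta_iy\big)=(\partial_tf_j)\,\mathbf e_i ,
\]
where $\mathbf e_i$ is the $i$th unit vector. The vector in parentheses has order greater than $-1$. Also $\partial_tf_j\ne0$ on the branch, since $e_j<\infty$. Thus
\[
\ord\det\nabla_y^2f_j\le(j-1)(\ord\partial_tf_j+1).
\]
Sum over the $e_{j-1}$ Puiseux branches and use \eqref{eq::norm}. This gives $\ord\det H_j'\le j(e_j+e_{j-1})\le L$.
\end{proof}

\subsection{Construction of the test}

\begin{theorem}\label{th::upper}
For $n\ge2$ and $\mu\ge1$, there is a finite set of real polynomials of degree at most $C\mu^\omega$, in the Taylor coefficients of order at most $\mu+1$, with the following property. Their signs at $f$ determine whether $\mu(f)\le\mu$. If so, they also determine $\mu(f)$ and the type of $\bfz$.
\end{theorem}

\begin{proof}
By Theorem \ref{th::det}, it suffices to treat $f\in\mathsf J$. Let $V$ be as in Lemma \ref{lem::order}. It contains an orbit of codimension less than $\mu$, so its own codimension is less than $\mu$. Apply Proposition \ref{prop::ext} with an integer $\delta\le C\mu^{\omega-1}$ that bounds $\deg\Delta_{n-1}$ as in \eqref{eq::deg}. We obtain $S\supset V$ and $P$, with $d\le C\mu^\omega$.

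The generic Milnor number on $S$ is at most $\mu$, by semicontinuity. Move $S$ and $P$ by a general element of $GL_n(\QQ)$. This preserves $V$ and makes the generic point of $S$ an $n$-regular pair. Let $\varepsilon_j$ be its multiplicities, and put $\Delta=\Delta_{n-1}$.

By homogeneity, $\Delta$ is a nonzero rational section of degree at most $\delta$ on $S$. At a prime divisor of the normalization, scale the generic $f$ so that its coefficients lie in the local ring and one of them is a unit. Proposition \ref{prop::res}(i) shows that $\Delta$ has no pole there. So $\Delta$ is a section on $S$, and Proposition \ref{prop::ext}(iii) gives $\Delta(\eta)\ne0$.

Put $S^\circ=S\cap\{P\Delta\ne0\}$. Each point of $S^\circ$ is the centre of a discrete valuation of $\CC(S)$, and $v(\Delta)=0$ for this valuation. By Propositions \ref{prop::res}(iii) and \ref{prop::trace}, every point of $S^\circ$ has $e_j=\varepsilon_j$ for $j\le n-1$, and its traces are the specializations of the generic traces. The number $e_n$ need not be constant on $S^\circ$.

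Choose the monomials given by Lemma \ref{lem::order} for $V$. A test coefficient $a$ is homogeneous in $f$ of degree at most $\mu$. The bound $v(c_k)\ge-2kw$ of Proposition \ref{prop::trace} is preserved by sums and products of series. Hence $\Delta^{2L}a$ is a section on $S$. By Proposition \ref{prop::ext}(ii), there are forms $Q$ and $Q_a$ restricting to $P\Delta^{2L}$ and $P\Delta^{2L}a$. Their degrees are at most
\[
d+2L\delta+\mu\le C\mu^\omega .
\]
The set $S^\circ$ is defined by the equations of Proposition \ref{prop::ext}(i), together with $P\ne0$ and $Q\ne0$. For real $f\in S^\circ$, the real number $a=Q_a/Q$ has the sign of $\operatorname{Re}(Q_a\overline Q)$.

Let $\mathcal U\subset S^\circ$ be the subset on which all $\det H_j'$ have order at most $L$. It contains a dense open subset of $V$. Take the real and imaginary parts of the equations, of $P$ and of $Q$, and add all the polynomials $\operatorname{Re}(Q_a\overline Q)$. Their signs decide whether a real $f$ lies in $\mathcal U$. If it does, they determine its Milnor number and type, by Lemma \ref{lem::read}.

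The same holds for every translate of $\mathcal U$ by a real element of $\mathcal G$. The degrees do not change, because the action is linear. Since real elements are Zariski dense, these translates cover a dense $\mathcal G$-invariant open subset of $V$. Finitely many of them suffice to cover it.

Start with $V=\PP(\mathsf J)$. Repeat the construction for each irreducible component of the remaining closed invariant set whose generic Milnor number is at most $\mu$. These components are invariant because $\mathcal G$ is connected, and their dimensions decrease. In the end, finitely many sets $\mathcal U$ cover $\{\mu(f)\le\mu\}$. The union of their lists of polynomials has the required property.
\end{proof}

Theorem \ref{th::det} holds for real analytic and smooth germs as well, so the same test applies to them.

\section{Optimality of the degree}\label{sec::lower}

We construct a family in which the type is decided along one line. The line depends on a parameter with very high degree, although the coefficients of the family have bounded degree.

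Put $m=n-1$ and $\kappa=m!$. For an integer $\nu\ge2$, let $s_j=\lceil\nu^{1/(n+1-j)}\rceil$, so that $2\le s_1\le\cdots\le s_n$. For a parameter $z$, put
\[
w_1=z,\qquad w_j=w_{j-1}^{\,s_j}\quad(2\le j\le m).
\]
Identify $x\in\CC^n$ with the polynomial $p_x(u)=x_1u^m+x_2u^{m-1}+\cdots+x_n$, and put $y_j=p_x(w_j)$. For real $z>1$, the $w_j$ are distinct, so $y_1,\ldots,y_m,x_1$ are linear coordinates. Let $\Gamma_z$ be the line spanned by $\prod_j(u-w_j)$. On this line,
\begin{equation}\label{eq::line}
x_n=\pm z^{\sigma}x_1,\qquad \sigma=1+s_2+s_2s_3+\cdots+s_2\cdots s_m .
\end{equation}

\begin{lemma}\label{lem::forms}
For $1\le j\le m$, there are finitely many forms $g_{j,i}\in\ZZ[z][X]$ of degree $\kappa s_j$ in $X$ and at most $\kappa$ in $z$, all vanishing on $\Gamma_z$, with the following property. For each real $z>1$, there is a constant $a$ such that
\[
|y_j|^\kappa\,\|x\|^{\kappa s_j-\kappa}\le a\max_i|g_{j,i}(x)|\qquad(x\in\CC^n).
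\]
\end{lemma}

\begin{proof}
Write $p_x(u)=\prod_{k=1}^m(a_ku-b_k)$. The equations
\[
b_1-za_1=0,\qquad b_ka_{k-1}^{s_k}-a_kb_{k-1}^{s_k}=0\quad(2\le k\le j)
\]
define, as a scheme, the smooth subvariety $W=\{b_k=w_ka_k,\ k\le j\}$ of $(\PP^1)^m$. Multiply each equation by all monomials that raise its multidegree to $(s_j,\ldots,s_j)$. The resulting forms $E_1,\ldots,E_r$ still generate the ideal sheaf of $W$.

For a permutation $\rho$ of the $m$ pairs $(a_k,b_k)$, let $E_l^\rho$ be the permuted form. Define $g_{j,i}$ by
\[
\prod_{\rho}\Big(\sum_{l=1}^r\xi^lE_l^\rho\Big)=\sum_i\xi^i\,g_{j,i}.
\]
Each $g_{j,i}$ is symmetric and has degree $\kappa s_j$ in every pair. So it is a form of that degree in $x$, with coefficients in $\ZZ[z]$ of degree at most $\kappa$. It vanishes on $\Gamma_z$, because one factor does.

Normalize each pair $(a_k,b_k)$ to length one. Then $\|x\|$ lies between two positive constants. The form $y_j=\prod_k(a_kw_j-b_k)$ is symmetric and vanishes on $W$. By compactness, $|y_j|$ is at most a constant times $\max_l|E_l^\rho|$ for every $\rho$. For polynomials in $\xi$ of bounded degree, the norm of a product is at least a positive constant times the product of the norms. Multiplying over $\rho$ gives the inequality, and homogeneity extends it to all $x$.
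\end{proof}

Put $D=2\kappa s_n$. This exceeds the degree in $X$ of every $g_{j,i}$.

\begin{lemma}\label{lem::milnor}
Let $z>1$, and let $h$ be a form of degree $2D$ that does not vanish identically on $\Gamma_z$. For general constants $c_{j,i}$, the polynomial $f=\sum c_{j,i}\,g_{j,i}^2+h$ has $\mu(f)\le C\nu$.
\end{lemma}

\begin{proof}
The forms $g_{j,i}^2$ and $h$ have $\bfz$ as their only common zero. By Bertini's theorem, a general member of their linear system has an isolated critical point at $\bfz$. The Milnor number is constant near such a member. In a deformation with constant Milnor number, the derivative with respect to the parameter is integral over the Jacobian ideal \cite[Theorem 1.1]{Greuel}. So all $g_{j,i}^2$ and $h$ are integral over the Jacobian ideal of $f$.

By Lemma \ref{lem::forms} and the growth criterion for integral dependence, the same is true of $\mathfrak b^2$, where
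\[
\mathfrak b=\mm^D+\sum_{j=1}^m y_j^\kappa\,\mm^{\kappa s_j-\kappa}.
\]
Count the monomials outside $\mathfrak b$ in the coordinates $y_1,\ldots,y_m,x_1$. Group them by the first index $j$, if there is one, for which $y_j$ has exponent at least $\kappa$. This gives
\[
\dim\CC[X]/\mathfrak b\le\kappa^mD+\sum_{j=1}^m\kappa^{j-1}(\kappa s_j)^{n+1-j}\le C\nu .
\]
Hilbert--Samuel multiplicity depends only on the integral closure, and it is at most $n!$ times the colength \cite{Lech}. Hence $\mu(f)\le e(\mathfrak b^2)=2^ne(\mathfrak b)\le C\nu$.
\end{proof}

\begin{theorem}\label{th::lower}
For each $n\ge2$ there is $c_n>0$ such that the following hold for all $\mu\ge1$.
\begin{enumerate}
\item[\upshape(i)] Every derivative test for $(n,\mu)$ has degree at least $c_n\mu^\omega$.
\item[\upshape(ii)] For every $d\ge2(n-1)!$, there is a one-parameter family as in Theorem \ref{th::jumps} whose Milnor number jumps at no fewer than $c_nd\mu^\omega$ values of the parameter.
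\end{enumerate}
\end{theorem}

\begin{proof}
Suppose first that $\mu$ is bounded in terms of $n$. Then (i) holds because a test has degree at least one, and (ii) holds for $(z^d-1)X_1^2+X_2^2+\cdots+X_n^2$. Otherwise, choose $\nu\ge2$ comparable to $\mu$ so that the bound of Lemma \ref{lem::milnor} is at most $\mu$. Then
\begin{equation}\label{eq::big}
\sigma D\ge s_2\cdots s_n\ge\nu^\omega\ge\mu^\omega/C .
\end{equation}

(i) Consider
\[
f_{z,c}=\sum c_{j,i}\,g_{j,i}^2+cX_1^{2D}-X_n^{2D}.
\]
The condition $\mu(f)\le\mu$ is Zariski open. By Lemma \ref{lem::milnor}, we can fix positive numbers $c_{j,i}$ so that it holds on a dense open subset of the $(z,c)$-plane.

Let $z>1$. If $c<z^{2\sigma D}$, then $f_{z,c}<0$ at the real nonzero points of $\Gamma_z$, by \eqref{eq::line}. So $\bfz$ is not a local minimizer. If $c>z^{2\sigma D}$, then $cX_1^{2D}-X_n^{2D}$ is positive on a conic neighborhood of these points. Outside that neighborhood, the sum of squares is at least a positive multiple of $\|x\|^{2D-2}$ near $\bfz$. So $\bfz$ is a local minimizer.

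Restrict the polynomials of a test to the $(z,c)$-plane. Some nonzero restriction must vanish on the curve $c=z^{2\sigma D}$. Otherwise all signs would be constant near a general point of this curve with $z>1$, although both types occur there. That restriction is divisible by $c-z^{2\sigma D}$, so its degree in $z$ is at least $2\sigma D$. The coefficients of $f_{z,c}$ have degree at most $2\kappa$ in $z$. Hence the test has degree at least $\sigma D/\kappa$, and \eqref{eq::big} proves (i).

(ii) For general fixed $c_{j,i}$, the family
\[
f_z=\sum c_{j,i}\,g_{j,i}^2+(X_1^D-X_n^D)^2
\]
has generic Milnor number at most $\mu$, by Lemma \ref{lem::milnor}. If $z^{\sigma D}=1$, all the squared forms vanish on $\Gamma_z$, so $\mu(f_z)=\infty$. Replace $z$ by $z^{\lfloor d/(2\kappa)\rfloor}$ and use \eqref{eq::big}.
\end{proof}

\section{Conclusions}\label{sec::con}

Theorems \ref{th::upper} and \ref{th::lower} prove \eqref{eq::main}. For fixed $n\ge2$, the analogue of the Hessian test for Milnor number at most $\mu$ has optimal degree of order $\mu^{1+1/2+\cdots+1/(n-1)}$. The same exponent governs the number of jumps of the Milnor number in a family. Our arguments leave open how few polynomials a test of optimal degree can contain, and what the best dependence of the constants on $n$ is. They also do not cover critical points that are isolated over $\RR$ but not over $\CC$.

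\end{document}
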